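# The price of continuity for hierarchical tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard algorithms for the hierarchical Tucker format depend discontinuously on their input. We determine what it costs to remove this defect, for arbitrary dimension trees. First, every continuous $p$-parameter family of tensors has a continuous approximation of prescribed rank that is pointwise quasi-optimal with any constant larger than $\sqrt{p+1}$. For ranks at least $p$, no constant below $\sqrt{p+1}$ works for all orders and mode sizes. Second, the complex tensors of bounded rank can be decomposed continuously if and only if the output rank at every node is at least the dimension of the smaller of two tensor varieties, one on each side of the node. For fixed rank $k$ and mode size $n\ge\max\{k,2\}$, the optimal storage then grows like $d^3$ in the order $d$. The same growth holds for real tensors if $k\ge2$ and $n\ge\max\{k,4\}$. Third, over either field, a decomposition of the bounded-rank tensors that is Hölder continuous with exponent $\beta$ needs at least $n^{\beta d}-1$ parameters. For tensor trains this is attained up to a constant in the exponent and a polynomial factor.

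**Keywords** High-dimensional tensors · hierarchical Tucker · parameter-dependent approximation · continuous selection · characteristic classes · stability

**Mathematics Subject Classification (2020)** 15A69 · 41A46 · 54C65 · 55R25 · 65F55

## 1 Introduction

A high-dimensional problem is seldom solved only once. Its data usually vary with time, with design variables or with the iterates of an outer method, and one would like the compressed solution to vary with them in a regular way. Interpolating the stored parameters, differentiating them, or integrating differential equations for them all require at least continuity.

The hierarchical Tucker (HT) format [10, 11] and the tensor train (TT) format [21] store a tensor of order $d$, bounded mode sizes and bounded ranks in $O(d)$ numbers. Best approximations exist, and the hierarchical singular value decomposition (SVD) finds an approximation whose error is within a factor $\sqrt{2d-3}$ of the optimum. This procedure is discontinuous in two ways. The truncated *tensor* can jump when a retained and a discarded singular value meet. The *parameters* can jump even when the tensor does not, since bases have to be chosen. We ask how much accuracy, and how much storage, any algorithm must give up to avoid these jumps.

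### 1.1 Continuity in matrix computations

Along an analytic curve of matrices the SVD can be continued analytically, provided the singular values are not kept in order [3, 6]. With several parameters, the choice of bases is a problem about vector bundles [20]. Bounds for matrix functions of variable rank are known from the theory of operator algebras [24].

Topological obstructions of this kind rule out continuous canonical forms for linear systems [12] and force root finders to branch [23]. Continuous and Lipschitz continuous selection of parameters is also the basis of nonlinear widths [4, 5]. There the reconstruction map may be chosen freely, whereas here it is prescribed by the format.

### 1.2 The geometry of hierarchical tensors

Uschmajew and Vandereycken [25] proved that the tensors of fixed HT rank form an embedded manifold, and that their decompositions form a principal bundle over it; see also [8, 13]. They used horizontal lifts in this bundle to follow a parameter-dependent tensor by dynamical low-rank approximation [15]. A continuous decomposition algorithm is a global section of the bundle, or of a version with larger ranks. Its existence is not decided by the local theory.

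Some continuous methods are available. Dynamical approximation is quasi-optimal under conditions involving the smallest singular values [19]. Soft thresholding gives a continuous truncation [1]. Fixed random sketches are used for parameter-dependent matrices [16] and for streamed tensors [17]. On the negative side, obstructions to continuous parameters are known for families of translation-invariant matrix product states [22]. We are not aware of earlier results on the optimal accuracy or the optimal ranks of continuous methods in the HT format.

### 1.3 Contributions

We first consider the approximating tensor. A continuous family with $p$ parameters can be approximated continuously, without increasing the rank, with any quasi-optimality constant above $\sqrt{p+1}$ (Theorem 3.3). The constant does not involve the order, the tree, the ranks or the singular values. For uniform rank $k\ge p$ and mode size larger than $k$, it is optimal as $d\to\infty$ (Theorem 3.6). For curves with mode size at least $2k$, the limiting constant remains $\sqrt2$ for every output rank below $2k$, and drops to $1$ at rank $2k$.

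We then consider the parameters. For complex tensors of bounded rank, Theorem 4.6 gives the exact ranks at which a continuous decomposition exists. Below these ranks, every continuous algorithm has a nonzero low-rank input that is orthogonal to its output. In uniform formats the resulting storage is $\Theta(d^3)$. Over the reals, the optimal ranks are the same up to an absolute factor in uniform formats with $k\ge2$ and $n\ge4$.

Our decomposition is Hölder continuous with exponent $1/(6d)$ on bounded sets. This is close to the limit for polynomial storage, because any exponent independent of $d$ brings back the curse of dimensionality (Theorem 4.11).

All results concern the worst case. We do not obtain an exact rank formula over the reals; such a formula would solve the immersion problem for real projective spaces (Remark 4.10). If only inputs of exactly the prescribed rank are admitted, we prove linear growth of the ranks in uniform formats (Theorem 4.8), but not their exact values.

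## 2 Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $d\ge2$, and equip $V=\mathbb F^{n_1\times\cdots\times n_d}$ with the Frobenius inner product and norm. Statements hold for both fields unless one is specified.

A *dimension tree* $T$ is a binary tree of subsets of $\{1,\dots,d\}$. Its root is $t_r=\{1,\dots,d\}$, its leaves are the singletons, and every inner node $t$ is the disjoint union of its sons $t_1,t_2$. It has $2d-1$ nodes. Put $n_t=\prod_{\mu\in t}n_\mu$. The unfolding $X^{(t)}\in\mathbb F^{n_t\times n_{t^c}}$ of $\mathbf X\in V$ has the modes in $t$ as row indices. The column spaces are nested:

$$\operatorname{span}(X^{(t)})\subseteq\operatorname{span}(X^{(t_1)})\otimes\operatorname{span}(X^{(t_2)}).\tag{2.1}$$

Rank tuples $\mathbf k=(k_t)$ consist of positive integers, and their entry at the root is always $1$. We write

$$\overline{\mathcal H}_{\mathbf k}=\{\mathbf X:\operatorname{rank}X^{(t)}\le k_t\text{ for all }t\},\qquad e(\mathbf Y)=\min_{\mathbf X\in\overline{\mathcal H}_{\mathbf k}}\|\mathbf Y-\mathbf X\|.$$

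The tensors with equality at all nodes form the manifold $\mathcal H_{\mathbf k}$. If it is nonempty, it is dense in $\overline{\mathcal H}_{\mathbf k}$ [25, Theorem 4.14]. The format is *uniform* if $k_t=k$ for all $t\ne t_r$ and $n_\mu=n\ge\max\{k,2\}$ for all $\mu$.

For a second rank tuple $\mathbf K$, an element $x$ of the parameter space $M_{\mathbf K}$ consists of matrices $U_t\in\mathbb F^{n_t\times K_t}$ at the leaves and $B_t\in\mathbb F^{K_{t_1}K_{t_2}\times K_t}$ at the inner nodes. The tensor $f(x)$ is defined by

$$U_t=(U_{t_1}\otimes U_{t_2})B_t,\qquad \operatorname{vec}f(x)=U_{t_r}.\tag{2.2}$$

Every node gives a factorization

$$f(x)^{(t)}=U_tR_t,\tag{2.3}$$

where $U_t$ is multilinear in the parameters at the nodes $t'\subseteq t$, and $R_t$ is multilinear in the remaining ones.

**Definition 2.1** A *decomposition map* for $A\subseteq V$ with ranks $\mathbf K$ is a map $x\colon A\to M_{\mathbf K}$ such that $f(x(\mathbf X))=\mathbf X$ for all $\mathbf X\in A$. Its *storage* is $\dim M_{\mathbf K}$.

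We say that a node $t'$ *splits* a set of modes if that set meets both $t'$ and its complement.

**Lemma 2.2** *Let $t,t'\in T$.*

(i) *The node $t'$ splits $t$ only if $t'\subsetneq t$. It never splits both $t$ and $t^c$.*

(ii) *A linear map applied to a set of modes not split by $t'$ does not increase the rank of $X^{(t')}$. If its spectral norm is at most one, it does not increase any singular value of $X^{(t')}$.*

*Proof* Two nodes are nested or disjoint, which gives (i). In (ii), the unfolding is multiplied from one side by the Kronecker product of the map with an identity. □

## 3 Continuous approximation

### 3.1 A rank-preserving homotopy

Convex combinations of low-rank tensors have larger rank, so local approximations cannot simply be averaged. We join them by linear operators instead. The underlying nested projections are those of the hierarchical SVD [10] and of projector splitting [18].

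**Lemma 3.1** *For every $\mathbf Z\in\overline{\mathcal H}_{\mathbf k}$ there is a continuous, piecewise linear path $Q_{\mathbf Z}(\tau)$, $0\le\tau\le1$, of linear operators on $V$ with $Q_{\mathbf Z}(0)=I$ such that*

(i) *every $Q_{\mathbf Z}(\tau)$ maps $\overline{\mathcal H}_{\mathbf k}$ into itself;*

(ii) *$Q_{\mathbf Z}(1)$ maps $V$ into $\overline{\mathcal H}_{\mathbf k}$;*

(iii) *for all $\mathbf X,\mathbf Y\in V$ and all $\tau$,*
$$\|\mathbf Y-Q_{\mathbf Z}(\tau)\mathbf X\|^2\le\|\mathbf Y-\mathbf X\|^2+\|\mathbf Y-\mathbf Z\|^2.$$

*Proof* Let $P_t$ apply the orthogonal projection onto $\operatorname{span}(Z^{(t)})$ to the modes in $t$. These projections fix $\mathbf Z$, and they commute by (2.1). Enumerate the non-root nodes as $t^1,\dots,t^N$, $N=2d-2$, with sons before fathers. Put $\Pi_0=I$ and $\Pi_j=P_{t^1}\cdots P_{t^j}$. The path is the polygon through $\Pi_0,\dots,\Pi_N$, so each of its points has the form

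$$Q=\big((1-\theta)I+\theta P_{t^j}\big)\Pi_{j-1},\qquad 0\le\theta\le1.$$

If $i<j$, then $Q\mathbf X$ lies in the range of $P_{t^i}$ and thus has rank at most $k_{t^i}$ at $t^i$. If $i\ge j$, then $t^i$ splits none of $t^1,\dots,t^j$, so $Q$ does not increase the rank at $t^i$. This proves (i). The first of these two arguments, applied to $\Pi_N$, proves (ii).

We have $\Pi_N\le Q\le I$ and $\mathbf Y-Q\mathbf X=Q(\mathbf Y-\mathbf X)+(I-Q)\mathbf Y$. Convexity of $|\cdot|^2$, applied in an eigenbasis of $Q$, gives

$$\|\mathbf Y-Q\mathbf X\|^2\le\langle\mathbf Y-\mathbf X,Q(\mathbf Y-\mathbf X)\rangle+\langle\mathbf Y,(I-Q)\mathbf Y\rangle\le\|\mathbf Y-\mathbf X\|^2+\|(I-\Pi_N)\mathbf Y\|^2.$$

Since $\Pi_N\mathbf Z=\mathbf Z$, the last term is at most $\|\mathbf Y-\mathbf Z\|^2$. □

A first consequence compares the inner and the Euclidean distance on $\overline{\mathcal H}_{\mathbf k}$. For matrices, such a comparison is proved in [14].

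**Corollary 3.2** *Any $\mathbf X,\mathbf Z\in\overline{\mathcal H}_{\mathbf k}$ are joined by a polygon in $\overline{\mathcal H}_{\mathbf k}$ of length at most $\sqrt{2d-1}\,\|\mathbf X-\mathbf Z\|$. The squared distance of its points from any $\mathbf Y$ is at most $\|\mathbf Y-\mathbf X\|^2+\|\mathbf Y-\mathbf Z\|^2$.*

*Proof* Take the vertices $\Pi_0\mathbf X,\dots,\Pi_N\mathbf X,\mathbf Z$. The last segment lies in the range of $\Pi_N$, and the distance bound extends to it by convexity. The $2d-1$ differences $(\Pi_{j-1}-\Pi_j)(\mathbf X-\mathbf Z)$ and $\Pi_N(\mathbf X-\mathbf Z)$ are mutually orthogonal and sum to $\mathbf X-\mathbf Z$. The length bound follows from the Cauchy–Schwarz inequality. □

### 3.2 The upper bound

Let $S$ be a separable metric space of covering dimension at most $p$, for example a subset of $\mathbb R^p$ or a $p$-dimensional manifold. Every open cover of a subspace of $S$ then has a subordinate, locally finite partition of unity in which at most $p+1$ functions are nonzero at any point [7].

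**Theorem 3.3** *Let $\mathbf Y\colon S\to V$ be continuous and $\eta>0$. There is a continuous $\mathbf X\colon S\to\overline{\mathcal H}_{\mathbf k}$ with*

$$\|\mathbf Y(s)-\mathbf X(s)\|\le(1+\eta)\sqrt{p+1}\;e(\mathbf Y(s))\qquad\text{for all }s\in S.$$

*If $\mathbf X$ may have ranks $(p+1)k_t$, the factor $\sqrt{p+1}$ can be omitted.*

*Proof* The open set $S_+=\{s:e(\mathbf Y(s))>0\}$ is covered by the open sets

$$O_{\mathbf Z}=\{s:\|\mathbf Y(s)-\mathbf Z\|<(1+\eta)e(\mathbf Y(s))\},\qquad\mathbf Z\in\overline{\mathcal H}_{\mathbf k}.$$

Choose a partition of unity $(\varphi_i)$ on $S_+$ as above, with $\varphi_i$ supported in $O_{\mathbf Z_i}$. Put $\tau_i=\varphi_i/\max_j\varphi_j$. Fix a total order of the indices and define the ordered product

$$\mathbf X(s)=\Big(\prod_iQ_{\mathbf Z_i}(\tau_i(s))\Big)\mathbf Y(s).\tag{3.1}$$

Locally only finitely many factors differ from $I$, so $\mathbf X$ is continuous on $S_+$.

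At each $s$ some $\tau_i(s)$ equals one. That factor maps into $\overline{\mathcal H}_{\mathbf k}$, and the factors applied after it preserve this set. At most $p+1$ factors differ from $I$. By Lemma 3.1(iii), each of them adds at most $(1+\eta)^2e(\mathbf Y(s))^2$ to the squared error, which is initially zero.

Outside $S_+$ put $\mathbf X=\mathbf Y$. The error bound shows that this extension is continuous. For the last assertion, replace (3.1) by $\sum_i\varphi_i(s)\mathbf Z_i$. □

*Remark 3.4* Best approximations are not needed for the construction. If the $\mathbf Z_i$ come from any method with quasi-optimality constant $\alpha$, continuous or not, the same proof gives the constant $(1+\eta)\alpha\sqrt{p+1}$.

### 3.3 The lower bound

We construct $p+1$ tensors such that a tensor of low rank has to miss one of them almost entirely.

Pair the modes from the leaves to the root: whenever both sons of a node contain an unpaired mode, pair these two. This gives $m=\lfloor d/2\rfloor$ pairs, and every node splits at most one pair.

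Let $K+1=b_0+\dots+b_p$ with positive integers $b_i$, and assume $n_\mu\ge K+1$. Divide the first $K+1$ coordinates of each mode into blocks of sizes $b_0,\dots,b_p$. Let $\boldsymbol\Phi_i$ be the tensor product, over all pairs, of the matrix $b_i^{-1/2}I_{b_i}$ placed in block $i$. If $d$ is odd, the unpaired mode carries a coordinate vector of block $i$. The $\boldsymbol\Phi_i$ are orthonormal, and $\boldsymbol\Phi_i$ has rank at most $b_i$ at every node.

**Lemma 3.5** *Let $t^1,\dots,t^m$ be nodes such that $t^l$ splits the $l$-th pair and no other. Let $\mathbf X=\sum_ic_i\boldsymbol\Phi_i+\mathbf X_\perp$, with $\mathbf X_\perp$ orthogonal to all $\boldsymbol\Phi_i$. If $\mathbf X$ has rank at most $K$ at these nodes, then*

$$\|\mathbf X_\perp\|^2\ge m\min_i|c_i|^2/b_i.$$

*Proof* With respect to $t^l$ we have $\boldsymbol\Phi_i=b_i^{-1/2}\sum_{a=1}^{b_i}u_{ia}\otimes v_{ia}$, where $(u_{ia})$ and $(v_{ia})$ are orthonormal systems of $K+1$ vectors. Let $E_l$ be the orthogonal complement of $\operatorname{span}\{\boldsymbol\Phi_i\}$ in the span of all $u_{ia}\otimes v_{i'a'}$.

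The coefficients of $\mathbf X$ with respect to these products form a singular $(K+1)\times(K+1)$ matrix. It is the sum of $\operatorname{diag}(c_ib_i^{-1/2}I_{b_i})$ and the coefficient matrix of the projection of $\mathbf X_\perp$ onto $E_l$. Hence this projection has norm at least $\min_i|c_i|b_i^{-1/2}$.

It remains to show that the $E_l$ are mutually orthogonal. The space $E_l$ is spanned by two kinds of tensors. Those of the first kind lie in block $i$ on the modes in $t^l$, and in a block $i'\ne i$ on the other modes. This pattern of blocks occurs in no other $E_{l'}$. Those of the second kind arise from some $\boldsymbol\Phi_i$ by replacing the identity on pair $l$ with a traceless matrix. They are orthogonal to the tensors of the second kind for $l'\neq l$, which still carry a multiple of an identity on pair $l$. □

**Theorem 3.6** *Consider a uniform format of rank $k$ on any dimension tree, and let $1\le j\le p$. Assume that $n\ge K+1=b_0+\dots+b_p$, where any $j$ of the positive integers $b_i$ sum to at most $k$. Then there is a continuous $\mathbf Y\colon[0,1]^p\to V$ with the following property. If $\mathbf X$ is continuous, has ranks at most $K$, and satisfies $\|\mathbf Y(s)-\mathbf X(s)\|\le C\,e(\mathbf Y(s))$ for all $s$, then*

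$$C^2\ge\frac{p+1}{p+1-j}\cdot\frac{\lfloor d/2\rfloor}{\lfloor d/2\rfloor+K+1}.$$

*Proof* On the unit sphere $S^p\subset\mathbb R^{p+1}$ put $\mathbf Y(s)=\sum_is_i\boldsymbol\Phi_i$. Pull this family back to the cube by the quotient map that collapses the boundary to $(1,0,\dots,0)$. On the boundary we have $e(\mathbf Y)=0$ and hence $\mathbf X=\boldsymbol\Phi_0$, so $\mathbf X$ descends to the sphere as well.

Keeping the $j$ largest terms of $\mathbf Y(s)$ shows $e(\mathbf Y(s))^2\le1-j/(p+1)$. It therefore suffices to find $s$ with $\|\mathbf Y(s)-\mathbf X(s)\|^2\ge m/(m+K+1)$. We may assume that the error is everywhere less than one.

Let $c(s)\in\mathbb R^{p+1}$ have the entries $\operatorname{Re}\langle\boldsymbol\Phi_i,\mathbf X(s)\rangle$. Since $\|c(s)-s\|<1$, the map $c/\|c\|$ is homotopic to the identity of $S^p$ and thus surjective. So there are $s$ and $\lambda>0$ with $c_i(s)=\lambda\sqrt{b_i/(K+1)}$ for all $i$. Lemma 3.5, with one leaf from each pair as the nodes $t^l$, gives

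$$\|\mathbf Y(s)-\mathbf X(s)\|^2\ge(1-\lambda)^2+\frac{m\lambda^2}{K+1}\ge\frac m{m+K+1}.\qquad\square$$

Let $d\to\infty$. The choice $K=k\ge p$, $j=p$ shows that $\sqrt{p+1}$ in Theorem 3.3 cannot be lowered. The choice $b_i=k$, $j=1$ shows that the rank $(p+1)k$ in its last assertion cannot be lowered either. For $p=1$, this second choice gives the constant $\sqrt2$ for every output rank below $2k$.

## 4 Continuous decomposition

We now require the parameters themselves to be continuous functions of the tensor.

### 4.1 The two sides of a node

**Definition 4.1** Let $t\ne t_r$ and $a\in\{t,t^c\}$. Denote by $\mathcal C_a$ the algebraic cone of complex tensors $u$ in the modes $a$ such that $\operatorname{rank}u^{(t'\cap a)}\le k_{t'}$ for every node $t'$ that splits $a$. Put

$$\kappa_t=\min\{\dim_{\mathbb C}\mathcal C_t,\ \dim_{\mathbb C}\mathcal C_{t^c}\}.$$

Each $\mathcal C_a$ is again a set of hierarchical tensors, for the tree that remains after deleting the other modes. A nonempty manifold $\mathcal H_{\mathbf k}$ has dimension $\dim M_{\mathbf k}-\sum_{t\ne t_r}k_t^2$ [25, Theorem 4.11]. This number is the generic rank of the differential of $f$, so it is the same over both fields. In a uniform format, with $m=\min\{|t|,d-|t|\}$, we obtain $\kappa_t=n$ for $m=1$ and

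$$\kappa_t=2nk-k^2+(m-2)\,k\,(n+k^2-2k)\qquad\text{for }m\ge2.\tag{4.1}$$

**Lemma 4.2** *For $\mathbf X\in\overline{\mathcal H}_{\mathbf k}$, the column space of $X^{(t)}$ lies in $\mathcal C_t$ and its row space lies in $\mathcal C_{t^c}$. Conversely, if $\mathbb F=\mathbb C$, then $u\otimes v\in\overline{\mathcal H}_{\mathbf k}$ for all $u\in\mathcal C_t$ and $v\in\mathcal C_{t^c}$.*

*Proof* An element of the column space arises by applying a linear form to the modes in $t^c$. A node that splits $t$ does not split $t^c$, so Lemma 2.2(ii) applies. The argument for the rows is symmetric. The rank of $u\otimes v$ at a node $t'$ is the product of the corresponding ranks of $u$ and $v$. One of these is at most one by Lemma 2.2(i). □

### 4.2 A Hölder continuous gauge

Orthonormal bases do not converge when a rank drops. We therefore distribute fractional powers of the singular values over the tree. Put $G_t=(X^{(t)}X^{(t)*})^{1/2}$ and

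$$\gamma=\frac1{2d-1},\qquad\alpha_t=(2|t|-1)\gamma.$$

Then $\alpha_{t_r}=1$, and $\alpha_t=\alpha_{t_1}+\alpha_{t_2}+\gamma$ at every inner node.

We use two standard facts about the Frobenius norm [2, Section VII.5]. A Lipschitz function on $\mathbb R$ acts on Hermitian matrices with the same Lipschitz constant. Moreover, the map $L\mapsto|L|=(L^*L)^{1/2}$ is Lipschitz continuous.

**Proposition 4.3** *Fix $0<c\le1$. Consider the data consisting of $\mathbf X\in V$ and matrices $L_t\in\mathbb F^{n_t\times K_t}$, $t\ne t_r$, with*

$$\operatorname{span}(L_t)\subseteq\operatorname{span}(X^{(t)}),\qquad\|L_t^*y\|\ge c\,\|G_t^2y\|\quad\text{for all }y.\tag{4.2}$$

*There is a map from such data to $x\in M_{\mathbf K}$ with $f(x)=\mathbf X$ that is Hölder continuous with exponent $1/(6d)$ on bounded sets.*

*Proof* Put $L_{t_r}=\|\mathbf X\|\operatorname{vec}\mathbf X$, which also satisfies (4.2). Let $L_t=W_t|L_t|$ be the polar decomposition with $\ker W_t=\ker L_t$. By (4.2), $W_tW_t^*$ is the orthogonal projection onto $\operatorname{span}(X^{(t)})$. With negative powers taken on the range, define

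$$U_t=G_t^{\alpha_t}W_t,\qquad N_t=\big(G_{t_1}^{-\alpha_{t_1}}\otimes G_{t_2}^{-\alpha_{t_2}}\big)G_t^{\alpha_t},\qquad B_t=(W_{t_1}^*\otimes W_{t_2}^*)N_tW_t.$$

The recursion in (2.2) follows from (2.1), and $U_{t_r}=\operatorname{vec}\mathbf X$. Thus $f(x)=\mathbf X$.

Now take a second set of data, marked by primes, at distance $h\in(0,1]$, and put $\varepsilon=h^{1/3}$. Constants $C$ may depend on the format, on $c$ and on a bound for the data.

*The size of $N_t$.* Let $a_i$, $b_j$, $w_l$ be orthonormal eigenvectors of $G_{t_1}$, $G_{t_2}$, $G_t$ with positive eigenvalues $\lambda_i$, $\mu_j$, $\nu_l$. Put $z_{ijl}=\nu_l(a_i\otimes b_j)^*w_l$. This is the inner product of $\mathbf X$ with a product of three unit vectors, which are singular vectors for the modes $t_1$, $t_2$ and $t^c$. Hence $|z_{ijl}|\le\min\{\lambda_i,\mu_j,\nu_l\}$. It follows that $N_t=\sum N_{ijl}(a_i\otimes b_j)w_l^*$ with

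$$|N_{ijl}|=|z_{ijl}|\,\lambda_i^{-\alpha_{t_1}}\mu_j^{-\alpha_{t_2}}\nu_l^{-(1-\alpha_t)}\le\min\{\lambda_i,\mu_j,\nu_l\}^{\gamma}.\tag{4.3}$$

*The variation of $N_t$.* Let $g_\alpha(\lambda)=\max\{\lambda,\varepsilon\}^{-\alpha}$ and

$$N_t^\varepsilon=\big(g_{\alpha_{t_1}}(G_{t_1})\otimes g_{\alpha_{t_2}}(G_{t_2})\big)\,G_t\,g_{1-\alpha_t}(G_t).$$

Passing from $N_t$ to $N_t^\varepsilon$ multiplies each coefficient by a number in $[0,1]$, which is one unless $\min\{\lambda_i,\mu_j,\nu_l\}<\varepsilon$. Thus $\|N_t-N_t^\varepsilon\|\le C\varepsilon^\gamma$ by (4.3). The function $g_\alpha$ is bounded by $\varepsilon^{-\alpha}$ and has Lipschitz constant at most $\varepsilon^{-\alpha-1}$. The three exponents sum to less than one, so $N_t^\varepsilon$ differs between the two data by at most $C\varepsilon^{-2}h=C\varepsilon$. Altogether,

$$\|N_t-N_t'\|\le C\varepsilon^\gamma.\tag{4.4}$$

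*The variation of $W_t$.* By (4.2), $G_t^2=L_tA$ for a matrix $A$ of spectral norm at most $1/c$. A unit eigenvector $a$ of $G_t$ with eigenvalue at least $\varepsilon$ can therefore be written as $a=L_ty$ with $\|y\|\le1/(c\varepsilon^2)$. Since $W_t^*L_t=|L_t|$, we get

$$\|(W_t-W_t')^*a\|=\big\|(|L_t|-|L_t'|)y-W_t'^*(L_t-L_t')y\big\|\le C\varepsilon.\tag{4.5}$$

To estimate $B_t-B_t'$, first replace $N_t'$ by $N_t$ using (4.4), and then insert the expansion of $N_t$. Terms with an eigenvalue below $\varepsilon$ contribute at most $C\varepsilon^\gamma$ by (4.3). The other terms contribute at most $C\varepsilon$ by (4.5). Hence $\|B_t-B_t'\|\le Ch^{\gamma/3}$.

At a leaf the same argument applies to $U_t$, with $G_t^\gamma$ and $G_tg_{1-\gamma}(G_t)$ in place of $N_t$ and $N_t^\varepsilon$. Finally, $\gamma/3\ge1/(6d)$. □

As in [16, 17], suitable matrices $L_t$ can be obtained from fixed sketches.

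**Corollary 4.4** *Let $A\subseteq V$. Suppose that for each $t\ne t_r$ there is a closed cone containing either the column spaces of all $X^{(t)}$, $\mathbf X\in A$, or their row spaces. Suppose further that some matrix $\Omega_t$ with $K_t$ rows annihilates no nonzero element of that cone. Then $A$ has a decomposition map with ranks $\mathbf K$ that is Hölder continuous with exponent $1/(6d)$ on bounded sets.*

*Proof* By compactness, $\|\Omega_tu\|\ge c\|u\|$ on the cones for some $c\in(0,1]$. Take $L_t=G_t^2\Omega_t^*$ in the case of columns and $L_t=\|\mathbf X\|X^{(t)}\Omega_t^{\mathsf T}$ in the case of rows. Both satisfy (4.2) and are Lipschitz continuous in $\mathbf X$ on bounded sets. □### 4.3 The obstruction

The matching lower bound rests on a statement of Borsuk–Ulam type. We use Chern classes and the Gysin sequence as in [20].

**Lemma 4.5** *Let $\mathcal C_1,\mathcal C_2$ be complex algebraic cones. Let $g(u,v)\in\mathbb C^K\setminus\{0\}$ be continuous on the pairs of unit vectors $u\in\mathcal C_1$, $v\in\mathcal C_2$, and let*

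$$g(zu,\bar zv)=z\,g(u,v)\qquad\text{for }|z|=1.$$

*Then $K\ge\min\{\dim\mathcal C_1,\dim\mathcal C_2\}$.*

*Proof* Assume the contrary. After intersecting with generic linear subspaces, both cones have dimension $K+1$. Let $P$ be the product of the two projective varieties. Let $\xi_1,\xi_2$ be the tautological line bundles on $P$, with first Chern classes $y_1,y_2\in H^2(P;\mathbb Q)$. Both varieties have dimension $K$ and positive degree, so

$$y_1^{K+1}=y_2^{K+1}=0,\qquad y_1^Ky_2^K\ne0.$$

The unit tensors $u\otimes v$ form the circle bundle $E$ of $\xi_1\otimes\xi_2$, whose Euler class is $y_1+y_2$. The assignment $u\otimes v\mapsto\overline{g(u,v)}\otimes u$ is a well-defined section without zeros of the pullback of $\xi_1^{\oplus K}$ to $E$. Thus $y_1^K$ pulls back to zero, and the Gysin sequence gives $y_1^K=(y_1+y_2)w$ for some class $w$. Multiplying by $\sum_{i=0}^K(-y_1)^iy_2^{K-i}$ yields

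$$y_1^Ky_2^K=\big(y_2^{K+1}-(-y_1)^{K+1}\big)w=0,$$

a contradiction. □

### 4.4 The optimal ranks

We can now prove the main result of this section.

**Theorem 4.6** *For $\mathbb F=\mathbb C$, any dimension tree and any $\mathbf k,\mathbf K$, the following are equivalent.*

(i) *$K_t\ge\kappa_t$ for all $t\ne t_r$.*

(ii) *$\overline{\mathcal H}_{\mathbf k}$ has a decomposition map with ranks $\mathbf K$ that is Hölder continuous with exponent $1/(6d)$ on bounded sets.*

(iii) *There are a continuous $x\colon V\to M_{\mathbf K}$ and a constant $C$ with $\|\mathbf Y-f(x(\mathbf Y))\|\le C\,e(\mathbf Y)$ for all $\mathbf Y$.*

(iv) *There is a continuous $x\colon\overline{\mathcal H}_{\mathbf k}\setminus\{0\}\to M_{\mathbf K}$ with $\langle\mathbf X,f(x(\mathbf X))\rangle\ne0$ for all $\mathbf X$.*

*The implications* (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) *also hold for $\mathbb F=\mathbb R$.*

*Proof* (i) ⇒ (ii). Let $\mathcal C$ be the one of $\mathcal C_t,\mathcal C_{t^c}$ with dimension $\kappa_t$. A generic real linear form vanishes identically on no component of positive dimension. Intersecting with its kernel therefore lowers the dimension of the cone. After $\kappa_t$ such steps only the origin is left. Use these forms, padded with zeros, as the rows of $\Omega_t$, and apply Lemma 4.2 and Corollary 4.4.

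(ii) ⇒ (iii). We use the soft thresholding of [1], with thresholds taken from the input. Visit the non-root nodes in turn. At $t$, replace the singular values $\sigma_i$ of the current unfolding by $\max\{\sigma_i-\sigma_{k_t+1},0\}$. This operation is continuous. It can be written as a contraction acting on the modes in $t$, and also as one acting on the modes in $t^c$. By Lemma 2.2 it increases no singular value at any node. The final tensor thus lies in $\overline{\mathcal H}_{\mathbf k}$. The squared change at $t$ is

$$k_t\sigma_{k_t+1}^2+\sum_{i>k_t}\sigma_i^2\le(k_t+1)\,e(\mathbf Y)^2.$$

Composing with the map in (ii) gives (iii) with $C=\sum_{t\ne t_r}\sqrt{k_t+1}$.

(iii) ⇒ (iv). The map in (iii) is exact on $\overline{\mathcal H}_{\mathbf k}$.

(iv) ⇒ (i). For unit vectors $u\in\mathcal C_t$ and $v\in\mathcal C_{t^c}$, the tensor $u\otimes v$ is an admissible input by Lemma 4.2. Let $U_tR_t$ be the factorization (2.3) of its output. By assumption $u^*U_tR_t\bar v\ne0$, so $g(u,v)=U_t^*u$ does not vanish. Since $U_t$ depends only on $u\otimes v$, Lemma 4.5 applies and gives $K_t\ge\kappa_t$. □

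**Corollary 4.7** *In a complex uniform format with fixed $n$ and $k$, the least storage of a continuous decomposition map for $\overline{\mathcal H}_{\mathbf k}$ is $\Theta(d^3)$, with constants independent of the tree.*

*Proof* The identity $3|t||t_1||t_2|=|t|^3-|t_1|^3-|t_2|^3$ telescopes. For every node $a$ it gives

$$\sum_{\text{inner }t\subseteq a}|t||t_1||t_2|=\frac{|a|^3-|a|}3.$$

By (4.1), $\min\{|t|,d-|t|\}\le\kappa_t\le|t|(nk+k^3)$. Taking $a=t_r$ proves the upper bound. For the lower bound, descend from the root into the larger son until a node $a$ with $d/3\le|a|\le2d/3$ is reached. All $t\subseteq a$ have $\kappa_t\ge|t|/2$, so the storage is at least $(|a|^3-|a|)/24$. □

The inputs used for the lower bound may lie on the boundary of $\mathcal H_{\mathbf k}$. Linear growth of the ranks is forced on the manifold as well.

**Theorem 4.8** *In a complex uniform format, every continuous decomposition map for $\mathcal H_{\mathbf k}$ satisfies, at each $t\neq t_r$ and with $m=\min\{|t|,d-|t|\}$,*

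$$K_t\ge1+m(n-k)+(m-1)(k^2-k).$$

*Proof* The rank-deficient $n\times k$ matrices form a cone of codimension $n-k+1$. The $k\times k\times k$ tensors with a rank-deficient unfolding form a cone of codimension $k^2-k+1$. Restrict the parameter in $M_{\mathbf k}$ at each non-root node to a generic subspace of the respective dimension, which meets the cone only in zero. At the root allow the multiples of $\operatorname{vec}(I_k)$.

If all these parameters are nonzero, they have full multilinear rank, and the tensor $\mathbf X$ they represent lies in $\mathcal H_{\mathbf k}$. This is shown in the proof of [25, Theorem 3.7], which applies over $\mathbb C$ as well.

Let $u$ be the tensor product of the parameters at the nodes $t'\subseteq t$, and let $v$ be that of the others. They range over two cones of rank-one tensors, and the smaller of the two dimensions is the asserted bound. By (2.3), $X^{(t)}=U(u)R(v)$ with linear maps $U$ and $R$.

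Let $\widetilde U_t$ be the matrix that the decomposition map assigns to $\mathbf X$ at $t$. The first column $w(u)$ of $U(u)$ is a nonzero element of $\operatorname{span}(X^{(t)})\subseteq\operatorname{span}(\widetilde U_t)$. Apply Lemma 4.5 to $g(u,v)=\widetilde U_t^*w(u)$. □

### 4.5 Real tensors

**Proposition 4.9** *If statement* (iv) *of Theorem 4.6 holds for real tensors with mode sizes $2n_\mu$ and ranks $2k_t$, then it holds with the same $\mathbf K$ for complex tensors with mode sizes $n_\mu$ and ranks $k_t$.*

*Proof* Let $J_\mu=2^{-1/2}\binom{I}{iI}\in\mathbb C^{2n_\mu\times n_\mu}$ and $J=J_1\otimes\cdots\otimes J_d$. Then $J^*J=I$ and $J^*\bar J=0$. For a nonzero complex $\mathbf X$, the tensor $\widehat{\mathbf X}=J\mathbf X+\overline{J\mathbf X}$ is real and nonzero, and its ranks are at most twice those of $\mathbf X$.

Let $\mathbf X'$ be the real output for $\widehat{\mathbf X}$. Multiplying its leaf matrices by $J_\mu^*$ gives parameters for $J^*\mathbf X'$, and $2\operatorname{Re}\langle\mathbf X,J^*\mathbf X'\rangle=\langle\widehat{\mathbf X},\mathbf X'\rangle\ne0$. □

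The quantity (4.1) lies within a factor of four of $nk+(m-2)(nk+k^3)$. Replacing $n,k$ by $\lfloor n/2\rfloor,\lfloor k/2\rfloor$ changes this expression by a bounded factor. Hence, in real uniform formats with $k\ge2$ and $n\ge4$, the optimal ranks agree with $\kappa_t$ up to an absolute constant, and Corollary 4.7 remains valid.

*Remark 4.10* Real tensors of rank one behave differently. For $n=2$, multiplication of complex numbers defines a sketch $\Omega_t$ with two rows, so $K_t=2$ suffices for every order.

Next let $d=4$, $t=\{1,2\}\in T$ and $n\ge2$. The least possible $K_t$ is the least $K$ for which there is a continuous $g\colon S^{n-1}\times S^{n-1}\to\mathbb R^K\setminus\{0\}$ that is odd in each argument. Indeed, a decomposition of $a\otimes b\otimes a\otimes b$ yields $g(a,b)=U_t^{\mathsf T}(a\otimes b)$. Conversely, if $a\otimes b$ spans the columns of $X^{(t)}$, use $L_t=\|\mathbf X\|^2(a\otimes b)g(a,b)^{\mathsf T}$ in Proposition 4.3, with $L_{t'}=G_{t'}^2$ at the other nodes.

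By [9], for $n\ne2,4,8$ this $K$ is the least integer such that $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{K-1}$.

### 4.6 The limits of stability

The exponent $1/(6d)$ deteriorates with the order. No choice of gauge and no polynomial increase of the storage can prevent this.

**Theorem 4.11** *Let $0<\beta\le1$, and let $x$ be a decomposition map for $\overline{\mathcal H}_{\mathbf k}$ with storage $P$. Let $\mathbf X_0$ have rank less than $k_t$ at all $t\ne t_r$. If $\|x(\mathbf X)-x(\mathbf X_0)\|=O(\|\mathbf X-\mathbf X_0\|^\beta)$ as $\mathbf X\to\mathbf X_0$, then*

$$P\ge(n_1\cdots n_d)^\beta-1.$$

*Proof* Put $q=\lfloor1/\beta\rfloor$. The Taylor polynomial of degree $q$ of $f$ at $x(\mathbf X_0)$ has at most $(P+1)^q$ coefficients. They span a subspace $E\subseteq V$ that contains $\mathbf X_0$.

For $\mathbf Z$ of rank one we have $\mathbf X_0+\varepsilon\mathbf Z\in\overline{\mathcal H}_{\mathbf k}$. Taylor's theorem gives $\operatorname{dist}(\varepsilon\mathbf Z,E)=O(\varepsilon^{(q+1)\beta})=o(\varepsilon)$, so $\mathbf Z\in E$. Since the rank-one tensors span $V$, we conclude that $(P+1)^q\ge n_1\cdots n_d$. □

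The bound also applies to a decomposition map for a nonempty manifold $\mathcal H_{\mathbf k}$ whose Hölder constant on the unit ball does not depend on the smallest singular values. Such a map extends to the closure, and we may take $\mathbf X_0=0$. For fixed $n,k$ and polynomial storage, the best exponent thus lies between $1/(6d)$ and $O(\log d/d)$.

## 5 Tensors of bounded TT rank

The TT format corresponds to the linear tree with the nodes $\{\mu+1,\dots,d\}$ and no rank restriction at the first $d-1$ leaves [25, Section 5]. The matrices at these leaves can be multiplied into the adjacent transfer tensors, which preserves continuity and Hölder continuity on bounded sets.

Theorem 3.3 applies directly. Theorem 3.6 holds as well: use the pairs $\{2l-1,2l\}$ and the nodes $t^l=\{2l,\dots,d\}$ in Lemma 3.5. For decompositions we obtain the following.

**Theorem 5.1** *Consider the tensors with TT ranks at most $r$ and mode size $n\ge\max\{r,2\}$.*

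(i) *Over $\mathbb C$, a continuous TT decomposition with ranks $R_1,\dots,R_{d-1}$ exists if and only if $R_\mu\ge D(\min\{\mu,d-\mu\})$ for all $\mu$. Here $D(1)=n$ and*
$$D(m)=2nr-r^2+(m-2)(n-1)r^2\qquad\text{for }m\ge2.$$

(ii) *Over either field, let $P_\beta$ be the least storage of a TT decomposition that is Hölder continuous with exponent $\beta\in(0,1]$ on bounded sets. Then*
$$n^{\beta d}-1\le P_\beta\le d^3r^4n^{48\beta d+5}.$$

*Proof* The number $D(m)$ is the dimension of the TT tensors of order $m$ and rank $r$ [25, Theorem 5.3], and it increases with $m$. Thus (i) is Theorem 4.6. The proof of Theorem 4.11 gives the lower bound in (ii).

For the upper bound, merge groups of $\ell$ consecutive modes. This gives a TT tensor of order $d'=\lceil d/\ell\rceil$, mode sizes at most $n^\ell$ and ranks at most $r$. By Theorem 4.6 it has a decomposition with exponent $1/(6d')$ and ranks at most $dn^\ell r^2$.

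Each merged core is a product of at most $\ell$ ordinary cores. The last is a reshaping of the merged core, and the others are constant reshaped identity matrices. The resulting ranks are at most $dn^{2\ell}r^2$, so the storage is at most $d^3r^4n^{4\ell+1}$.

For $\beta\le1/12$ choose $\ell=\lceil d/\lfloor1/(6\beta)\rfloor\rceil\le12\beta d+1$. For larger $\beta$ choose $\ell=d$, in which case the single merged core is the tensor itself. □

## 6 Applications

### 6.1 Branching in decomposition algorithms

An algorithm with smaller ranks than $\kappa_t$ must distinguish cases. Following Smale [23], we count the pieces on which it is continuous. Sets described by finitely many sign conditions on continuous functions are locally closed.

**Corollary 6.1** *Let $\mathbb F=\mathbb C$. Suppose $\overline{\mathcal H}_{\mathbf k}$ is the union of $N$ locally closed sets, each having a continuous decomposition map with ranks $\mathbf K$. Then $NK_t\ge\kappa_t$ for all $t\ne t_r$.*

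*Proof* Work in $\overline{\mathcal H}_{\mathbf k}\setminus\{0\}$. By Tietze's theorem, the $i$-th map $x_i$ extends to an open neighborhood of its domain on which $\operatorname{Re}\langle\mathbf X,f(x_i(\mathbf X))\rangle>0$. Let $(\varphi_i)$ be a subordinate partition of unity. Arranging the parameters $\varphi_ix_i$ in blocks gives continuous parameters of ranks $NK_t$ for $\sum_i\varphi_i^{2d-1}f(x_i)$. They satisfy statement (iv) of Theorem 4.6. □

For example, in the complex setting of Theorem 5.1, a TT algorithm with output rank $r$ needs $\Omega(dnr)$ pieces when $d\ge4$.

### 6.2 Parameter-dependent tensors

If only one family has to be treated, the number of its parameters limits the increase in rank. For matrices, the increase below is the familiar one from vector bundles and comparison theory [20, 24].

**Theorem 6.2** *Let $S$ be a compact polyhedron of dimension at most $p$ in a Euclidean space, let $\mathbf Y\colon S\to V$ be continuous, and let $\delta>0$. Put $q=p$ for $\mathbb F=\mathbb R$ and $q=\lfloor p/2\rfloor$ for $\mathbb F=\mathbb C$. Then there is a polynomial map $x\colon S\to M_{\mathbf K}$, with $K_t=k_t+q$ for $t\ne t_r$, such that*

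$$\|\mathbf Y(s)-f(x(s))\|\le\sqrt{p+1}\;e(\mathbf Y(s))+\delta\qquad\text{for all }s\in S.$$

*In a uniform format with $n\ge k+q$, none of these ranks can be lowered in general if $\delta<1$.*

*Proof* Triangulate $S$ so finely that $\mathbf Y$ varies by at most $\omega$ on each simplex. Apply (3.1) to the piecewise linear interpolant of $\mathbf Y$, with the barycentric coordinates as $\varphi_i$ and best approximations at the vertices as $\mathbf Z_i$. This gives a continuous semialgebraic $\mathbf X\colon S\to\overline{\mathcal H}_{\mathbf k}$ with error at most $\sqrt{p+1}\,(e(\mathbf Y)+2\omega)+\omega$.

Put $\nu=\dim_{\mathbb R}\mathbb F$. The closure of the union of the column spaces of the $X^{(t)}(s)$ is a semialgebraic cone. Its $\mathbb F$-lines form a set of real dimension at most $p+\nu(k_t-1)<\nu K_t$. Annihilating a given line imposes $\nu K_t$ real conditions on a matrix with $K_t$ rows, so a generic such matrix annihilates none of these lines. Corollary 4.4 now gives continuous parameters for $\mathbf X$. Choose $\omega$ small and approximate the parameters uniformly by polynomials.

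For the last assertion, fix $t\neq t_r$ and choose one mode in $t$ and one in $t^c$. For $[u]\in\mathbb FP^q$ with $\|u\|=1$, let $\mathbf Y([u])$ be the matrix $I_{k-1}\oplus uu^*$ in these two modes, times fixed unit vectors in the others. Then $e(\mathbf Y)=0$.

If the error is less than one, $U_t^*$ is injective on $\operatorname{span}(Y^{(t)})$. The sum of the tautological line bundle and a trivial bundle of rank $k-1$ thus embeds into a trivial bundle of rank $K_t$. By the Whitney formula, the $q$-th Stiefel–Whitney class (for $\mathbb R$) or Chern class (for $\mathbb C$) of its complement is nonzero [20]. Hence $K_t-k\ge q$. □

### 6.3 Time-varying tensors

We finally return to the problem of following the best approximation of a moving tensor [25, Section 6.2]. Given best approximations at discrete times, the constant $\sqrt2$ can be approached using only past data. The speed of the approximation stays bounded, however small the singular values become.

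**Theorem 6.3** *Let $\mathbf Y\colon[0,\infty)\to V$ have Lipschitz constant $L>0$, and let $\delta>0$ and $0<\eta\le1/2$. There is a curve $\mathbf X$ in $\overline{\mathcal H}_{\mathbf k}$ with Lipschitz constant $4\sqrt{2d-1}\,L/\eta$ such that*

$$\|\mathbf Y(s)-\mathbf X(s)\|\le\sqrt2\,(1+12\eta)\big(e(\mathbf Y(s))+\delta\big)\qquad\text{for all }s\ge0.$$

*The construction of $\mathbf X(s)$ uses only the values of $\mathbf Y$ on $[0,s]$.*

*Proof* The function $\epsilon(s)=e(\mathbf Y(s))+\delta$ has Lipschitz constant $L$. Put $s_0=0$, $\epsilon_j=\epsilon(s_j)$ and $s_{j+1}=s_j+\eta\epsilon_j/L$. Since $\delta>0$, these times tend to infinity. Let $\mathbf Z_j$ be a best approximation of $\mathbf Y(s_j)$. On $[s_0,s_1]$ put $\mathbf X=\mathbf Z_0$. On $[s_j,s_{j+1}]$, $j\ge1$, traverse the polygon of Corollary 3.2 from $\mathbf Z_{j-1}$ to $\mathbf Z_j$ at constant speed.

For $s\in[s_j,s_{j+1}]$ we have $\epsilon_j\le2\epsilon(s)$, and $\epsilon_{j-1}\le2\epsilon_j$ if $j\ge1$. Each $\mathbf Z_i$ used on this interval therefore satisfies

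$$\|\mathbf Y(s)-\mathbf Z_i\|\le e(\mathbf Y(s))+2L(s-s_i)\le(1+12\eta)\,\epsilon(s).$$

Corollary 3.2 gives the error bound. Moreover, $\|\mathbf Z_j-\mathbf Z_{j-1}\|\le\epsilon_j+(1+\eta)\epsilon_{j-1}\le4\epsilon_j$. The polygon thus has length at most $4\sqrt{2d-1}\,\epsilon_j$, and it is traversed in time $\eta\epsilon_j/L$. □
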